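# Variable Selection in Finite Mixtures of Logit Models: How Many Responses per Subject Are Needed?

Claude

*Autonomous unpublished manuscript*

In a conjoint experiment, subjects answer a common list of questions, and a finite mixture of logit regressions is used to learn which covariates matter in which segment. The theory of variable selection takes the identifiability of this model for granted. Existing guarantees that cover all parameter values need a number of responses at least linear in the number of components. We study $T$ binary responses per subject from mixtures of at most $K$ components, each using at most $s$ of $P\ge 2s$ covariates. For almost every $T\times P$ design matrix (thus with continuous covariates and no intercept), all these mixtures are identifiable once $T\ge 2s+2\log_2K+1$. If $K\le 2^{s/4}/(2s+3)$, then $T=2s$ suffices. This is the exact minimum, and a single sparse regression already requires it. No design permits consistent selection with fewer than $\max(2s,\,s+\log_2K)$ responses, and this bound is also attained asymptotically when $(\log K)/s\to\infty$. For a fixed identifying design and bounded coefficients, penalized likelihood consistently selects the order and the covariates of every component. The proofs use functional transcendence and tropical geometry.

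KEY WORDS: Ax–Schanuel theorem; Conjoint analysis; Identifiability; Latent class model; Oracle property.

## 1. INTRODUCTION

Finite mixtures of logit regressions are a standard model for repeated choices in a heterogeneous population (Wedel and Kamakura 2000). Each component describes one segment, and each segment may attend to only a few of the attributes on offer. The analyst wants to know which ones.

Khalili and Chen (2007) developed penalized likelihood for this purpose in finite mixture of regression (FMR) models. Their theory has been extended to many covariates (Städler, Bühlmann, and van de Geer 2010) and to an overspecified order (Khalili, Liu, Nguyen, and Ho 2026). It assumes that the model is identifiable and that the Fisher information is positive definite. These assumptions are delicate in the market segmentation example of Khalili and Chen, where each respondent made only eight choices. More respondents can always be recruited, but no sample size repairs a questionnaire that is too short.

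The known conditions suggest that questionnaires must be long. Binomial mixtures of order $K$ need $2K-1$ trials (Teicher 1963). Hennig (2000) required, for linear regression, that the design points not be covered by $K$ hyperplanes, and Grün and Leisch (2008) combined repetition and coverage conditions for logit mixtures. Tahmasebi, Motahari, and Maddah-Ali (2018) proved that $2K-1$ items separating all classes identify a latent class model, and that $2K-2$ need not. The best bound that we can extract from earlier work comes from the splitting theorem of Lovitz and Petrov (2023). It gives $2s+2K-2$ binary responses when each component uses at most $s$ covariates.

Other results answer different questions. Allman, Matias, and Rhodes (2009) showed that $2\lceil\log_2K\rceil+1$ items suffice outside a null set of unrestricted item parameters. Sparse regression models form a null set in that space, so the result does not apply to them. Fox, Kim, Ryan, and Bajari (2012) and Do, Do, and Nguyen (2025) let the covariates range over a continuum, which a fixed questionnaire does not.

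In this article we show that, for almost every fixed design, $2s+2\log_2K+1$ binary responses identify *every* sparse mixture, whatever the number $P$ of candidate covariates. When $P\ge2s$ and $K\le2^{s/4}/(2s+3)$, the minimum is exactly $2s$, the familiar threshold for one sparse vector (Donoho and Elad 2003). Exponentially many latent segments therefore cost no additional questions. Under slightly stronger inequalities, the Fisher information is positive definite at every sparse mixture.

Our method turns a failure of identifiability into a covering of the response patterns by a few low-dimensional affine subspaces. It rests on a theorem of Ax (1971), which Bays, Kirby, and Wilkie (2010) applied to generic real powers. Draisma (2008) used tropical arguments for the dimensions of secant varieties, and Gallinaro (2023) used them to solve exponential sum equations. To our knowledge these tools have not been combined to prove identifiability at all parameter values.

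Section 2 defines the model, and Section 3 describes the selection procedure. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2. FINITE MIXTURES OF LOGIT MODELS

Let $X=(x_{tj})$ be a real $T\times P$ design matrix, common to all subjects. The *support* of $\beta\in\mathbb R^P$ is the set of its nonzero positions, and $\beta$ is *$s$-sparse* if there are at most $s$ of these. Throughout, $1\le s\le P$ and
$$d=\min(2s,P).$$
Let $\mathcal G(K,s)$ be the set of distributions $G=\sum_k\pi_k\delta_{\beta_k}$ with at most $K$ atoms, where $\pi_k>0$ and the $\beta_k$ are distinct and $s$-sparse.

*Definition 1.* Let $\mathcal Y\subset\mathbb Z^T$ be finite, and let $h>0$ on $\mathcal Y$. A response vector $Y\in\mathcal Y$ follows a sparse logit FMR model if its probability function is
$$f(y;G)=\sum_k\pi_k\,h(y)\exp\{y^\top X\beta_k-\psi(X\beta_k)\},\qquad G\in\mathcal G(K,s),\tag{1}$$
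where $\psi$ is the log-normalizing constant.

The *binary model* has $\mathcal Y=\{0,1\}^T$ and $h=1$. Within a component, the $T$ responses are then independent with logits $X\beta_k$. Model (1) also covers $Q$ multinomial logit choices among $J$ alternatives. There $T=Q(J-1)$, the rows of $X$ are attribute differences from a base alternative, and $\mathcal Y$ consists of $J^Q$ indicator vectors.

*Definition 2.* The design $X$ is *identifying* if $G\mapsto f(\cdot;G)$ is one-to-one on $\mathcal G(K,s)$. An identifying design is *regular* if the following holds for every $G\in\mathcal G(K,s)$ and all sets $S_k$ of size at most $s$ containing the supports of the $\beta_k$: the Fisher information for the free mixing proportions and the coefficients $\beta_{kj}$, $j\in S_k$, is positive definite.

A property holds for *generic* designs if it holds on an open set of matrices whose complement has Lebesgue measure zero. A design drawn once from any density then has the property with probability 1. No value of $G$ is excluded.

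## 3. THE SELECTION PROCEDURE

Suppose that $n$ independent subjects give responses $y_1,\dots,y_n$, and put $l_n(G)=\sum_i\log f(y_i;G)$. Let $\mathrm{df}(G)$ be the number of atoms of $G$ plus the total number of their nonzero coefficients. Let $\hat G_n$ be any global maximizer of
$$l_n(G)-\lambda_n\,\mathrm{df}(G)\tag{2}$$
over the members of $\mathcal G(K,s)$ with all coefficients in $[-B,B]$. The choice $\lambda_n=\frac12\log n$ gives the Bayes information criterion. Both $K$ and $s$ are only upper bounds, and $P$ may be much larger than $T$.

## 4. THEORETICAL PROPERTIES

### 4.1 Identifiability and Fisher Information

Our first condition resembles that of Hennig (2000), but it concerns the response patterns instead of the design points. There are exponentially many patterns, and this is the source of the gain.

*Theorem 1.* Consider model (1).

a. If $\mathcal Y$ cannot be covered by $K(2K-1)$ affine subspaces of dimension at most $d$, then generic designs are identifying.

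b. If $\mathcal Y$ cannot be covered by one hyperplane together with at most $K^2(T+1)^2/2$ such subspaces, then generic designs are regular.

An affine subspace of dimension $e$ contains at most $2^e$ points of $\{0,1\}^T$, because some $e$ coordinates determine the others. Hence in the binary model, generic designs are identifying if
$$2^T>K(2K-1)2^d,\tag{3}$$
and in particular if $T\ge d+2\log_2K+1$. They are regular if $T>d+2\log_2\{K(T+1)\}$. For multinomial choices, (3) applies with $J^Q$ in place of $2^T$.

The next theorem removes the cost of heterogeneity altogether over an exponential range of $K$.

*Theorem 2.* Consider the binary model with $T\ge2s$.

a. If $K(T+3)\le2^{(2T-3s)/4}$, then generic designs are identifying.

b. If $K(T+1)^4\le2^{(2T-3s)/4}$, then generic designs are regular.

For still larger $K$, the coefficient of $\log_2K$ can be reduced to 1.

*Theorem 3.* In the binary model, generic designs are identifying if
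$$2^{T-1}>K\sum_{i=0}^d\binom{T-1}{i}.$$

The corresponding lower bounds are elementary. They apply to every design, and they rule out variable selection itself.

*Theorem 4.* In the binary model, suppose that either

a. $T<\max(d,\,s+\log_2K)$, or

b. $T<2K-1$ and some column of $X$ has all of its entries in $\{0,\pm1\}$.

Then two members of $\mathcal G(K,s)$ have the same response distribution but different collections of supports.

Let $T^*$ be the smallest $T$ for which the binary model has an identifying design.

*Corollary 1.* Let $P\ge2s$ and $L=\max(2s,\,s+\log_2K)$. Then

a. $L\le T^*\le2L+2$;

b. $T^*=2s$ whenever $K\le2^{s/4}/(2s+3)$;

c. $T^*/L\to1$ as $(\log K)/s\to\infty$, uniformly in $P$.

In each part, generic designs attain the upper bound.

Theorem 4b shows that an intercept or a dummy covariate with component-specific coefficients brings back the classical requirement $2K-1$. Such covariates can nevertheless be carried as nuisance effects, with no assumption on how those effects vary among subjects.

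*Corollary 2.* Let $Z$ be a fixed $T\times q$ matrix with entries in $\{0,\pm1\}$. Suppose that, given $(\tau,\beta)$, the binary responses are independent with logits $Z\tau+X\beta$. Let $\beta$ have distribution $G\in\mathcal G(K,s)$, and let the distribution of $\tau$ given $\beta$ be arbitrary. If
$$T\ge d+2\log_2K+q\log_2(T+1)+1,$$
then for generic $X$ the distribution of $Y$ determines the set of atoms of $G$, and hence their number and supports.

### 4.2 Consistency and the Oracle Property

*Theorem 5.* Fix $T$, $P$, $K$, $s$, and an identifying design for model (1). Let the true $G_0\in\mathcal G(K,s)$ have all coefficients in $(-B,B)$, and let $\lambda_n\to\infty$ with $\lambda_n/n\to0$.

a. The estimator $\hat G_n$ is consistent. With probability tending to 1, it has the same number of components as $G_0$ and, after relabeling, the same support in each component.

b. Let $\Psi$ collect the free mixing proportions and the nonzero coefficients. If the design is regular, then $\sqrt n(\hat\Psi_n-\Psi_0)\to N(0,I_0^{-1})$ in distribution, where $I_0$ is the Fisher information of the true submodel.

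The proof is standard once Definition 2 has been verified. Theorems 1–3 supply that verification from inequalities that involve no unknown parameter.

## 5. NUMERICAL ILLUSTRATION

Table 1 evaluates the bounds for $s=5$. The linear bound is competitive only for very small $K$.

*Table 1. Binary responses per subject for $s=5$ and any $P\ge10$*

| $K$ | 2 | 5 | 20 | 100 | 1,000 |
|---|---|---|---|---|---|
| Necessary, by Theorem 4a | 10 | 10 | 10 | 12 | 15 |
| Sufficient for generic designs, by (3) | 13 | 16 | 20 | 25 | 31 |
| Linear bound $2s+2K-2$ | 12 | 18 | 48 | 208 | 2,008 |

Corollary 1b concerns larger $s$. For $s=60$, the 120 responses needed for one component suffice for 266 components.

The experiment analyzed by Khalili and Chen (2007) had $Q=8$, $J=3$, and $P=8$. Because $3^8>15\cdot2^8$, a generic questionnaire of that size identifies all mixtures of up to three segments. Their attributes were dummy coded, so our results do not certify that particular design.

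## 6. CONCLUSION

For generic designs, the number of binary responses needed to identify all sparse logit mixtures is of order $s+\log K$, however many covariates are candidates. For $P\ge2s$ we have found the minimum exactly when $K\le2^{s/4}/(2s+3)$, and to first order when $(\log K)/s\to\infty$. Between these ranges our bounds differ by a factor of at most about 2.

The results do not bound the Fisher information away from singularity, and a short questionnaire may require many subjects. Theorem 5 is pointwise in $G_0$, and we make no claim about the cost of maximizing (2).

## APPENDIX: AUXILIARY RESULTS AND PROOFS

We use three published results.

R1. Let $\mathcal S\subset\mathbb R^a\times\mathbb R^b$ be defined by a finite Boolean combination of equations and inequalities built from polynomials and the exponential function. Either the projection of $\mathcal S$ to $\mathbb R^a$ has closure of measure zero, or $\mathcal S$ contains the graph of a real-analytic map on an open box of $\mathbb R^a$. This follows from o-minimality, definable choice, and analytic cell decomposition (Wilkie 1996; van den Dries and Miller 1994; van den Dries 1998).

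R2. (Ax 1971, thm. 3.) Let $\mathcal D$ be a set of derivations of a field of characteristic 0, with common field of constants $C$. Suppose that $z_i\neq0$ and $D\eta_i=Dz_i/z_i$ for all $D\in\mathcal D$ and $i=1,\dots,\rho$. If the $\eta_i$ are $\mathbb Q$-linearly independent modulo $C$, then
$$\operatorname{trdeg}_CC(\eta_1,\dots,\eta_\rho,z_1,\dots,z_\rho)\ge\rho+\operatorname{rank}(D\eta_i)_{D,i}.$$

R3. (MacLane 1939.) Let $\kappa\supset\mathbb R$ be an algebraically closed field. The field $\mathbb H$ of formal series $\sum_a c_a\epsilon^a$, with $c_a\in\kappa$ and a well-ordered set of real exponents, is algebraically closed.

For $f\in\mathbb H$, let $v(f)$ be its least exponent, with $v(0)=\infty$. Then $v(fg)=v(f)+v(g)$. If a finite sum vanishes and its terms are not all 0, their least valuation is attained at least twice. Consequently, the nonzero elements of an $e$-dimensional $\mathbb Q$-subspace of $\mathbb H$ have at most $e$ different valuations.

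### Reduction to Analytic Families

A *relation* for $X$ is an identity
$$\sum_{k=1}^mc_k(y)\exp(y^\top X\beta_k)=0\quad\text{for all }y\in\mathcal Y,\qquad c_k(y)=\alpha_k+y^\top Xu_k,\tag{A.1}$$
in which $m\ge1$, the $\beta_k$ are distinct, all $\beta_k$ and $u_k$ are $s$-sparse, and each $(\alpha_k,u_k)\ne0$. It has *type* $r=0$ if $m\le2K$ and all $u_k=0$. It has type $r=1$ if $m\le K$.

If $X$ is not identifying, subtracting two representations (1) gives a relation of type 0. If an information matrix in Definition 2 is singular, the derivative of $f(y;G)$ in some nonzero direction vanishes for all $y$. After deleting the components not moved by that direction, this is a relation of type 1. It therefore suffices to show that generic designs admit no relation of the relevant type.

Suppose that this fails. There are finitely many choices of $m$ and the supports. By R1, there is an open box $U$ of designs on which (A.1) holds with $\alpha_k$, $u_k$, and $\beta_k$ analytic in $X$ and with fixed supports. Write $S_k$ for the support of $\beta_k$.

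Let $F$ be the field of quotients of real-analytic functions on $U$. From now on, $X$ denotes the matrix of coordinate functions, whose entries are algebraically independent in $F$. Put
$$\eta_{kt}=(X\beta_k)_t,\qquad z_{kt}=\exp(\eta_{kt}),\qquad z_k^y=\prod_tz_{kt}^{y_t}.$$
Let $E\subset F$ be the field generated over $\mathbb R$ by the entries of $X$ and of all $\alpha_k$, $u_k$, $\beta_k$, and $z_k$. Then (A.1) reads $\sum_kc_k(y)z_k^y=0$ in $E$. We derive contradictions from this identity.

*Lemma 1.* There is a dense set of rational $T\times P$ matrices $X^0$ with the following property. There are distinct $\beta_1^0,\dots,\beta_m^0\in\mathbb Q^P$, with supports $S_1,\dots,S_m$, such that for every real $T\times P$ matrix $X'$, the field $E$ has an $\mathbb R$-embedding into a field $\mathbb H$ under which
$$\ell_k:=\big(v(z_{k1}),\dots,v(z_{kT})\big)^\top=X'\beta_k^0+X^0\gamma_k,\qquad k=1,\dots,m,\tag{A.2}$$
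for some real vectors $\gamma_k$ vanishing outside $S_k$.

*Proof.* We work with differentials of $E$ over $\mathbb R$. Each partial derivative $\partial/\partial x_{tj}$ induces an $E$-linear map $\iota_{tj}$ from the space of differentials to $F$, with $\iota_{tj}(\mathrm df)=\partial f/\partial x_{tj}$. These maps annihilate
$$\omega_{kt}=\mathrm d\eta_{kt}-\mathrm dz_{kt}/z_{kt}.$$
Let $N=\{a\in\mathbb Q^{mT}:\sum a_{kt}\eta_{kt}\text{ is constant}\}$, and let $N_E$ be its span over $E$.

*Step 1.* We show that, for $a\in E^{mT}$,
$$\sum_{k,t}a_{kt}\omega_{kt}=0\quad\text{if and only if}\quad a\in N_E.\tag{A.3}$$
For an integer vector $a\in N$, the monomial $z^a=\prod z_{kt}^{a_{kt}}$ is constant. This gives the "if" part.

Choose $\rho=mT-\dim N$ of the $\eta_{kt}$ that are $\mathbb Q$-linearly independent modulo $\mathbb R$, and relabel them $\eta_1,\dots,\eta_\rho$. By counting dimensions, it remains to show that $\omega_1,\dots,\omega_\rho$ are linearly independent. In characteristic 0, this may be checked in the subfield $E'=\mathbb R(\eta_i,z_i:i\le\rho)$.

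Let $p$ be the transcendence degree of $E'$, and let $\rho'$ be the rank of the $\omega_i$. The space $\mathcal D$ of $\mathbb R$-derivations of $E'$ annihilating all $\omega_i$ has dimension $p-\rho'$. Each of these derivations is determined by its values on the $\eta_i$, so $\operatorname{rank}(D\eta_i)=p-\rho'$. If $\mathcal D$ annihilates $f$, then $\mathrm df$ lies in the span of the $\omega_i$. All partial derivatives of $f$ then vanish, and $f\in\mathbb R$. Now R2 gives $p\ge\rho+p-\rho'$. Thus $\rho'=\rho$, proving (A.3).

*Step 2.* For a $T\times P$ matrix $M$, define subspaces of $E^{mT}$ by
$$\mathcal R=\Big\{a:\sum_{k,t}a_{kt}\frac{\mathrm dz_{kt}}{z_{kt}}=0\Big\},\qquad\mathcal A(M)=\Big\{a:\sum_ta_{kt}M_{tj}=0\text{ for all }k\text{ and }j\in S_k\Big\}.$$
Clearly $N_E\subset\mathcal R$. Let $a\in\mathcal R\cap\mathcal A(X)$. In the expansion of $\sum a_{kt}\,\mathrm d\eta_{kt}$, the terms in $\mathrm d\beta_{kj}$ cancel, so
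$$\sum_{k,t}a_{kt}\omega_{kt}=\sum_{k,t}a_{kt}\,\mathrm d\eta_{kt}=\sum_{t,j}\Big(\sum_ka_{kt}\beta_{kj}\Big)\mathrm dx_{tj}.$$
Applying $\iota_{tj}$ gives
$$\sum_ka_{kt}\beta_{kj}=0\quad\text{for all }t,j.\tag{A.4}$$
Hence $\sum a_{kt}\omega_{kt}=0$, and (A.3) yields $\mathcal R\cap\mathcal A(X)=N_E\cap\mathcal A(X)$.

*Step 3.* The space $N_E\cap\mathcal A(X)$ is defined by linear equations over $\mathbb Q[X]$. It therefore has a basis $a^1(X),\dots,a^\nu(X)$ with entries in $\mathbb Q[X]$.

Regard (A.4) for these basis vectors, together with $\beta_{kj}=0$ for $j\notin S_k$, as a linear system in $\beta$. Its solution space also has a basis with entries in $\mathbb Q[X]$. It contains a solution whose vectors $\beta_k$ are distinct and have supports exactly $S_k$. A $\mathbb Q$-vector space is not a finite union of proper subspaces, so some rational combination $\tilde\beta(X)$ of the basis solutions has the same two properties.

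We require three things of a rational matrix $X^0$:

1. The vectors $a^i(X^0)$ are linearly independent.
2. The vectors $\beta_k^0=\tilde\beta_k(X^0)$ are distinct and have supports $S_k$.
3. $\dim\{\mathcal R\cap\mathcal A(X^0)\}\le\nu$.

Each holds outside the zero set of a nonzero polynomial with coefficients in $E$. For the third, write the equations of $\mathcal A(M)$ in a fixed basis of $\mathcal R$, and take a minor of order $\dim\mathcal R-\nu$ that is nonzero at $M=X$. A nonzero polynomial cannot vanish at all rational points of an open box, so the admissible $X^0$ are dense.

For such $X^0$, the vectors $a^i(X^0)$ lie in $N$ and form a basis of $\mathcal R\cap\mathcal A(X^0)$. They satisfy (A.4) with $\beta^0$ in place of $\beta$.

*Step 4.* Extend the $a^i(X^0)$ by integer vectors $b^1,\dots,b^\mu$ to a basis of $\mathcal A(X^0)$, and put $w_i=z^{b^i}$. No nontrivial $E$-combination of the $b^i$ lies in $\mathcal R$. Hence the $\mathrm dw_i/w_i$ are linearly independent, and the $w_i$ are algebraically independent over $\mathbb R$. Extend them to a transcendence basis $(w_i)$ of $E$.

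Let $\kappa$ be an algebraic closure of $E$. Map $w_i$ to $w_i\epsilon^{\theta_i}\in\mathbb H$, where
$$\theta_i=\sum_{k,t}b^i_{kt}(X'\beta_k^0)_t\quad(i\le\mu),\qquad\theta_i=0\quad(i>\mu).$$
The images are algebraically independent over $\mathbb R$, as is seen by collecting powers of $\epsilon$. By R3, this map extends to an $\mathbb R$-embedding of $E$ into $\mathbb H$.

The real vector $(\ell_k-X'\beta_k^0)_{k\le m}$ is orthogonal to each $b^i$ by construction. It is also orthogonal to each $a^i(X^0)$. Indeed, $(\ell_k)$ is orthogonal to $N$ because nonzero constants have valuation 0, and $(X'\beta_k^0)$ is orthogonal to $a^i(X^0)$ by (A.4). The orthogonal complement of the real points of $\mathcal A(X^0)$ consists of the vectors $(X^0\gamma_k)$ with $\gamma_k$ vanishing outside $S_k$. This proves (A.2). ∎

In the next lemma and in the proofs of Theorems 1 and 2, we fix an admissible $X^0$ and choose $X'$ with $\mathbb Q$-linearly independent entries. Define
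$$V_{kl}=\{p\in\mathbb Q^T:p^\top(\ell_k-\ell_l)=0\}.$$
The integer points at which $(\ell_k-\ell_l)^\top y$ takes a given value lie in one translate of $V_{kl}$.

*Lemma 2.* For $k\ne l$, $\dim V_{kl}\le|S_k\cup S_l|\le d$. For distinct $k,l,j$, $\dim V_{kl}+\dim V_{kj}\le3s$.

*Proof.* Put $\delta=\beta_k^0-\beta_l^0$. Suppose that $p\in V_{kl}$ is orthogonal to the columns of $X^0$ indexed by $S_k\cup S_l$. Then (A.2) gives $p^\top X'\delta=0$. The matrix $p\delta^\top$ is rational, so it must be 0, and hence $p=0$. Thus $|S_k\cup S_l|$ rational linear equations reduce $V_{kl}$ to $\{0\}$, which proves the first claim.

Put $\delta'=\beta_k^0-\beta_j^0$, and suppose first that $\delta$ and $\delta'$ are linearly independent. On $(p,p')\in V_{kl}\times V_{kj}$, impose that $p$, $p'$, and $p+p'$ be orthogonal to the columns of $X^0$ indexed by $S_l$, $S_j$, and $S_k$, respectively. These are at most $3s$ rational equations. Adding the equations that define $V_{kl}$ and $V_{kj}$ gives $p^\top X'\delta+p'^\top X'\delta'=0$. Therefore $p\delta^\top+p'\delta'^\top=0$, and $p=p'=0$. The second claim follows in this case.

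Otherwise $\beta_k^0,\beta_l^0,\beta_j^0$ are three distinct points of a line. A coordinate that is nonzero at one of them is nonzero at two or more. Thus $|S_k\cup S_l\cup S_j|\le3s/2$, and the first claim implies the second. ∎

### Proof of Theorem 1

For a relation of type 0, the $k$th term has valuation $v(\alpha_k)+\ell_k^\top y$. At each $y\in\mathcal Y$, two of these valuations are equal. By Lemma 2, the points at which a given pair is equal lie in an affine subspace of dimension at most $d$. There are at most $K(2K-1)$ pairs, contradicting the hypothesis of part a.

The hypothesis of part b implies that of part a, and it forces $T>d\ge s$. In a relation of type 1, $c_1$ is therefore a nonzero affine function, and its integer zeros lie in a hyperplane. At every other point of $\mathcal Y$, there are $k\ne l$ with $c_k(y)c_l(y)\ne0$ and
$$(\ell_k-\ell_l)^\top y=v\{c_l(y)\}-v\{c_k(y)\}.$$
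The values of $c_k$ on $\mathbb Z^T$ span a $\mathbb Q$-space of dimension at most $T+1$. Thus the right side takes at most $(T+1)^2$ values for each pair. This gives a covering of the kind excluded in part b. ∎

### Proof of Theorem 2

Consider a relation of type $r$. By Lemma 2, the pairs $\{k,l\}$ with $\dim V_{kl}>3s/2$ are disjoint. Call these pairs, and the remaining single indices, *blocks*. Write $f_k(y)=c_k(y)z_k^y$, and let $g(y)$ denote the sum of the $f_k(y)$ over a block.

*Step 1: the valuation of a block has few pieces.* A *piece* of a block is a function $\ell_k^\top y+\lambda$, with $k$ in the block and $\lambda$ real. Put $p_0=T+3$ and $p_1=(T+1)^4$. We claim that a pair has a list of at most $p_r$ pieces, one of which equals $v\{g(y)\}$ whenever $g(y)\ne0$. For a single index, $(T+1)^r\le p_r/2$ pieces suffice, as in the preceding proof.

For a pair, use the derivation $D\sum c_a\epsilon^a=\sum ac_a\epsilon^a$ of $\mathbb H$. We have
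$$f_kDg-gDf_k=f_kDf_l-f_lDf_k=z_k^yz_l^y\,W(y),$$
where
$$W(y)=c_kDc_l-c_lDc_k+c_kc_l\sum_ty_t\Big(\frac{Dz_{lt}}{z_{lt}}-\frac{Dz_{kt}}{z_{kt}}\Big)$$
is a polynomial in $y$ of degree at most $2r+1$.

Suppose that $g\ne0$ and that $v(g)$ equals neither $v(f_k)$ nor $v(f_l)$. Then $f_k\ne0$. The coefficient of $\epsilon^{v(f_k)+v(g)}$ in $f_kDg-gDf_k$ is $v(g)-v(f_k)$ times the product of the two leading coefficients, so it is nonzero. Hence, in every case, $v\{g(y)\}$ is one of
$$\ell_k^\top y+v\{c_k(y)\},\qquad\ell_l^\top y+v\{c_l(y)\},\qquad\ell_l^\top y+v\{W(y)\}-v\{c_k(y)\}.$$
On $\{0,1\}^T$, the nonzero values of a polynomial of degree $e$ have at most $\sum_{i\le e}\binom Ti$ valuations. The number of pieces is thus at most $2+(T+1)=p_0$ when $r=0$. When $r=1$, it is at most $(T+1)\{2+\sum_{i\le3}\binom Ti\}\le p_1$.

*Step 2: each block sum is nonzero at $2^{T-1-2r}$ or more points.* A nonzero multilinear polynomial of degree at most $e$ is nonzero on at least a fraction $2^{-e}$ of the cube. This settles the case of a single index.

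For a pair, $X(\beta_k-\beta_l)\ne0$, because $T\ge2s$ and all minors of $X$ are nonzero in $E$. Choose $t$ with $\zeta=z_{lt}/z_{kt}\ne1$. Write $c_k=A+A_ty_t$ and $c_l=C+C_ty_t$, where $A$ and $C$ are affine in the other coordinates $y'$. If $g$ vanishes at both $y_t=0$ and $y_t=1$ for a given $y'$, then a $2\times2$ determinant vanishes:
$$R(y'):=(\zeta-1)AC+\zeta C_tA-A_tC=0.$$
The degree of $R$ is at most $2r$, so it is enough to show that $R$ is not identically 0 on $\{0,1\}^{T-1}$.

If $u_k=u_l=0$, then $R=(\zeta-1)\alpha_k\alpha_l\ne0$. Otherwise $r=1$. For a nonzero $s$-sparse $u$, the vector $Xu$ has at least $T-s$ nonzero entries outside position $t$, and $T-s\ge3$ under the hypothesis of part b. If exactly one of $u_k,u_l$ is nonzero, $R$ is therefore a nonconstant affine function.

If both are nonzero, the coefficient of $y_iy_j$ in $R$, for $i\ne j$, is $(\zeta-1)(A_iC_j+A_jC_i)$, where $A_i,C_i$ are the slopes of $A,C$. Suppose that all these coefficients vanish. Over the three or more indices with $A_i\ne0$, the ratios $C_i/A_i$ sum to 0 in pairs, so they are all 0. It follows that $C_j=0$ at the other indices too, a contradiction.

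*Step 3: counting.* The block sums add to 0. At each point where the first block sum is nonzero, two different blocks therefore have equal finite valuations, so pieces from two different blocks agree. For $k,l$ in different blocks, $\dim V_{kl}\le3s/2$. Two such pieces thus agree at no more than $2^{3s/2}$ points. There are at most $mp_r/2$ pieces in all, and hence
$$2^{T-1-2r}<\tfrac12(mp_r/2)^2\,2^{3s/2}.$$
With $m\le2K$ for $r=0$ and $m\le K$ for $r=1$, this gives $2^{T-3s/2}<K^2p_r^2$ in both cases, contrary to hypothesis. Finally, the inequality in part b implies that in part a. ∎

### Proof of Theorem 3

We choose $X^0$ and $X'$ so that few response patterns can be extreme points of any one set. The construction adapts an idea of Károlyi and Valtr (2003).

Let $M$ have rows $\rho^t(1,t,\dots,t^P)$, $t=1,\dots,T$, with $\rho>0$ small. If $y,y'\in\{0,1\}^T$ first differ at position $t$, put
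$$g(y,y')=\frac{M^\top(y'-y)}{(y'_t-y_t)\rho^t}=(1,t,\dots,t^P)^\top+O(\rho).$$
Generalized Vandermonde determinants with increasing positive nodes are positive. For small $\rho$, we therefore have the following property.

(∗) If $g_0,\dots,g_{d+1}$ are such vectors, with positions $t_0<\dots<t_{d+1}$, then all minors of order $d+1$ of the matrix with rows $g_i^\top$ are positive.

These are finitely many strict inequalities. After a small perturbation we may assume that $M=(w,X^0)$, with $X^0$ admissible in Lemma 1. Choose $\theta$ so that the $\theta^\top\beta_k^0$ are distinct, and take $X'=w\theta^\top$. For $k\ne l$, (A.2) then gives $\ell_l-\ell_k=M\xi$, where $\xi\ne0$ has at most $d+1$ nonzero entries.

For a relation of type 0, let $\mathcal C_k$ be the set of $y$ at which the $k$th term has least valuation. Every $y$ belongs to at least two of these sets. For $y\in\mathcal C_k$, call $t$ a *branching position* if some $y'\in\mathcal C_k$ first differs from $y$ at $t$. The *word* of $y$ lists its values at the branching positions, in order.

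We claim that this word changes value at most $d$ times. Choose $l\ne k$ with $y\in\mathcal C_l$. Then $(\ell_l-\ell_k)^\top(y'-y)\ge0$ for every $y'\in\mathcal C_k$. If the claim fails, there are $d+2$ branching positions at which $y_t$ alternates. They yield vectors $g_i$ for which the numbers $(-1)^ig_i^\top\xi$ are all nonnegative or all nonpositive.

Restrict the $g_i$ to $d+1$ coordinates containing the support of $\xi$. By (∗) and Cramer's rule, they span $\mathbb R^{d+1}$ and satisfy $\sum_i(-1)^i\mu_ig_i=0$ with all $\mu_i>0$. Thus every $g_i^\top\xi=0$, and $\xi=0$. This contradiction proves the claim.

Two points of $\mathcal C_k$ have the same branching positions up to and including their first difference, so their words differ at a common index. Extend each word to length $T$ by repeating its last letter. (An empty word occurs only if $|\mathcal C_k|=1$.) The extended words are distinct and have at most $d$ changes. Therefore
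$$2\cdot2^T\le\sum_k|\mathcal C_k|\le2K\cdot2\sum_{i=0}^d\binom{T-1}i,$$
contrary to hypothesis. ∎

### Proof of Theorem 4

If $T<d$, some nonzero $d$-sparse vector lies in the kernel of $X$. It is the difference of two $s$-sparse vectors with disjoint supports, and these give the same distribution.

In the remaining cases there is a nonzero $s$-sparse $u$ such that $y^\top Xu$ takes $q<2K$ values on $\{0,1\}^T$. In part a, take $u$ supported on $s$ coordinates and orthogonal to $s-1$ rows of $X$, so that $q\le2^{T-s+1}$. In part b, take the coordinate vector of the given column, so that $q\le T+1$.

Let $\sum_{i=0}^qc_iz^i$ be the monic polynomial whose roots are the exponentials of these $q$ values. Its roots are positive, so its coefficients are nonzero and alternate in sign. We have
$$\sum_{i=0}^qc_ie^{\psi(iXu)}f(y;\delta_{iu})=0\quad\text{for all }y.$$
Summing over $y$ shows that the positive and negative weights have equal totals. After normalization they define two mixtures, each with at most $\lceil(q+1)/2\rceil\le K$ atoms, having the same distribution. Exactly one of them contains the zero vector. ∎

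### Proof of Corollaries 1 and 2

In Corollary 1, the lower bound is Theorem 4a. Part a follows from (3), and part b from Theorem 2a with $T=2s$. For part c, fix $\delta>0$ and take $T=\lceil(1+\delta)\log_2K\rceil$. Then $d/T\to0$, and the sum in Theorem 3 is at most $(eT/d)^d=2^{o(T)}$. Thus that theorem eventually applies.

For Corollary 2, $Z^\top y$ takes at most $(T+1)^q$ values. Let $\mathcal Y$ be its largest level set, which has more than $K(2K-1)2^d$ points. On this set, the response probabilities have the form $\sum_k\alpha_k\exp(y^\top X\beta_k)$, with constants $\alpha_k>0$. Two models with the same distribution and different sets of atoms would give a relation of type 0 on $\mathcal Y$. The proof of Theorem 1a excludes this for generic $X$. ∎

### Proof of Theorem 5

The parameter set is compact under weak convergence, and $f(y;G)$ is continuous and bounded away from 0 on it. If $G$ is close enough to a given $G^*$, each atom of $G^*$ has its own nearby atom of $G$ with the same or a larger support. Hence $\mathrm{df}(G)\ge\mathrm{df}(G^*)$, with equality only if the orders and supports agree. In particular, (2) is upper semicontinuous and has a maximizer.

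Because $\mathcal Y$ is finite and $\lambda_n/n\to0$, criterion (2) divided by $n$ converges uniformly, almost surely, to $\sum_yf(y;G_0)\log f(y;G)$. The design is identifying, so $G_0$ is the only maximizer of this limit. Thus $\hat G_n\to G_0$.

The difference $l_n(\hat G_n)-l_n(G_0)$ is at most the log-likelihood ratio of the saturated multinomial model, which is $O_p(1)$. Since $\lambda_n\to\infty$, we have $\mathrm{df}(\hat G_n)\le\mathrm{df}(G_0)$ with probability tending to 1. Together with the first paragraph, this proves part a.

It follows that, with probability tending to 1, $\hat\Psi_n$ is a consistent interior local maximizer of $l_n$ in the true submodel. The log-probabilities are smooth, and $I_0$ is positive definite for a regular design. A Taylor expansion of the score equation gives
$$\sqrt n(\hat\Psi_n-\Psi_0)=\{I_0+o_p(1)\}^{-1}n^{-1/2}\nabla l_n(\Psi_0).$$
Part b follows from the central limit theorem. ∎
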